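\documentclass[oneside,a4paper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\proof}{\noindent\textbf{Proof.}\hspace{0.3cm}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\bF}{\overline{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Optimal dividend control with credit and debit interest: the complete strategy in deficit and the large portfolio problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dividend optimization in the compound Poisson model with credit interest, debit interest and absolute ruin. Zhu (2013) proved that a band strategy is optimal, and that it pays nothing at negative reserves if the debit rate $\alpha$ exceeds the sum of the claim intensity $\lambda$ and the discount rate $\delta$. We determine the optimal strategy at negative reserves for all parameters and every claim distribution. The company liquidates below a single threshold and pays nothing between that threshold and zero. Paying nothing in deficit is optimal from every initial reserve if and only if $\alpha\ge\lambda+\delta$. For large portfolios, where this condition fails, we show under a mild tail condition that a strategy with one liquidation level and one barrier is exactly optimal, and we find the limits of both levels. The tail condition cannot be omitted.
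\end{abstract}

\noindent{\bf Key words} Absolute ruin, band strategy, dividend optimization, large portfolio, voluntary liquidation.

\bigskip
\noindent{\bf Mathematics Subject Classification (2020)} 91G05; 93E20; 45D05\\
\noindent{\bf JEL Classification} C61; G22; G35

\section{Introduction}

The dividend problem asks how an insurer should distribute its reserve so as to maximize the expected present value of the payments made before ruin. In the Cram\'er--Lundberg model the answer is a band strategy. This was shown by \cite{Gerber1969}, and was extended to proportional and other reinsurance by \cite{AM2005} and to credit interest by \cite{AT2008}. It is much harder to say how many bands there are and where they lie. \cite{Loeffen2008} and \cite{LR2010} proved that one barrier suffices for completely monotone claim densities and for log-convex claim tails, respectively. \cite{MP2016} studied barrier criteria for positive premium rates that depend on the reserve, and \cite{AG2022} computed optimal strategies with up to four bands.

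In the absolute ruin model, which goes back to \cite{Gerber1971}, a company in deficit borrows at a debit rate $\alpha$. It survives as long as the premium rate $p$ covers the interest, that is, as long as the reserve exceeds $-p/\alpha$. Dividends under barrier strategies in such models were analysed by \cite{CGY2006} and \cite{YZG2008}. \cite{Zhu2013} optimized over all strategies. The main result there (Theorems 4.2 and 4.6 of the arXiv version) is that a band strategy is optimal, and that it pays no dividends in deficit provided that
\begin{equation}\label{zhu}
\alpha>\lambda+\delta,
\end{equation}
where $\lambda$ is the claim intensity and $\delta$ the discount rate. A regime-switching version of the model is treated in \cite{Zhu2014}. Condition \eqref{zhu} requires the debit rate to exceed the expected number of claims per unit of time, so it fails for any sizeable portfolio.

Payments by a distressed firm have also been studied in other settings. Voluntary liquidation is optimal in the diffusion models of \cite{RRS2020} and \cite{FSZ2021}. \cite{BER2026} and \cite{AWZ2026} solve diffusion problems with a default intensity in a distress zone. A voluntary ruin barrier in the compound Poisson model with debit interest is the subject of \cite{ZL2010}, a paper that we know only by its title. We do not claim the idea of voluntary liquidation as new.

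In this paper we remove condition \eqref{zhu} from the theorem of \cite{Zhu2013}. For an arbitrary claim distribution we show that there are three regimes, separated by $\lambda+\delta$ and by an explicit rate $\alpha_*\le\lambda+\delta$ (Theorem \ref{main}). For $\alpha\le\alpha_*$ immediate liquidation is optimal. For $\alpha_*<\alpha<\lambda+\delta$ the company liquidates below a level $\ell\in(-p/\alpha,0)$ and pays nothing on $[\ell,0)$. For $\alpha\ge\lambda+\delta$ it is optimal to pay nothing in deficit, and this condition is also necessary. We then characterize $\ell$, and show that the liquidation region shrinks faster than any power as $\alpha\uparrow\lambda+\delta$.

We next take $\lambda$ large, with $p$ proportional to $\lambda$. Under a mild tail condition the whole band strategy then reduces to a liquidation level and a single barrier (Theorem \ref{large}). No convexity or monotonicity of the claim density is needed. The barrier converges to the smallest capital at which the classical ruin probability is at most $(\delta-r)/(\alpha-r)$, where $r$ is the credit rate. Rules of this fractile type are familiar from control problems with convex running costs and no ruin; see \cite{NY2020} and, for dividends with penalty payments, \cite{Vier2016}. Our value function is not concave, and the proof is of a different kind.

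Section 2 describes the model. Section 3 constructs the value function. Section 4 determines the optimal strategy in deficit, Section 5 treats large portfolios, and Section 6 concludes. The longer proofs are in the Appendix.

\section{The model and the optimization problem}

Claims arrive at the epochs $S_1<S_2<\cdots$ of a Poisson process with rate $\lambda>0$. Their sizes are independent of the epochs and are independent copies of a random variable $U>0$ with distribution function $F$ and tail $\bF=1-F$. Nothing else is assumed about $F$ before Section 5. Write $Y_t$ for the sum of the claims up to time $t$. As in \cite{Zhu2013}, we assume $p>0$ and $0<r<\min\{\alpha,\delta\}$. If $L_t$ is the total dividend paid before time $t$, the reserve satisfies
\[
\dif R_t=\big(p+rR_tI\{R_t\ge0\}+\alpha R_tI\{R_t<0\}\big)\dif t-\dif Y_t-\dif L_t,\qquad R_0=x.
\]

We shall measure the reserve from the critical level. Put
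\[
K=p/\alpha,\qquad z=x+K,\qquad Z_t=R_t+K,\qquad g(z)=\min\{\alpha z,\ p+r(z-K)\}.
\]
Then $\dif Z_t=g(Z_t)\dif t-\dif Y_t-\dif L_t$, and the company is in deficit when $Z_t<K$. The time of ruin is $T=\inf\{t\ge0:\min(Z_t,Z_{t+})\le0\}$.

A strategy $L$ is \emph{admissible} if it is nondecreasing, left-continuous and adapted to the completed filtration of $Y$, if $L_0=0$ and $L_{t+}-L_t\le\max(Z_t,0)$, and if $L$ is constant on $(T,\infty)$. The return function and the value function are
\[
V_L(x)=\E_x\int_{[0,T]}e^{-\delta t}\,\dif L_t,\qquad V(x)=\sup_{L\text{ admissible}}V_L(x).
\]
To \emph{liquidate} is to pay the lump sum $Z_t$, which ends the business. Such a payment is also used in \cite{Zhu2013}, to bound $V$ from below. Forbidding it would not change $V$, since the strategy $L^*$ below could withhold an arbitrarily small part of its final payment.

\section{The value function}

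In this section we construct $V$ as the smallest supersolution of the Hamilton--Jacobi--Bellman equation, a point of view due to \cite{AM2005}. The band structure and the optimality of the band strategy are results of \cite{Zhu2013}. We give short direct proofs in the Appendix, so that the paper is self-contained and the inequality \eqref{loss} is available.

Let $k(t)=\delta+\lambda\bF(t)$. This function is nonincreasing and right-continuous, and $k(0)=\lambda+\delta$. For a function $f$ on $\mathbb R$ put
\[
Hf(z)=(\lambda+\delta)f(z)-\lambda\E f(z-U).
\]
Let $\cS$ be the class of continuous functions $f$ that vanish on $(-\infty,0]$, are locally Lipschitz on $(0,\infty)$, and satisfy
\[
1\le f'\le Hf/g\qquad\text{a.e. on }(0,\infty).
\]
If $f$ is nondecreasing, locally absolutely continuous and zero on $(-\infty,0]$, then Fubini's theorem gives
\begin{equation}\label{H}
Hf(z)=\int_0^zk(z-y)f'(y)\,\dif y,\qquad k(z)f(z)\le Hf(z)\le(\lambda+\delta)f(z).
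\end{equation}
If $\alpha>\delta$, let $\bar v(z)=(p/\delta)(z/K)^{\delta/\alpha}$ on $[0,K]$, continued with slope $1$ above $K$. If $\alpha\le\delta$, let $\bar v(z)=z$ for $z\ge0$. In both cases $\bar v'\ge1$ and $g\bar v'\le\delta\bar v$, so $\bar v\in\cS$. Put $\bar z=\max\{K,(p-rK)/(\delta-r)\}$, so that $\delta z>g(z)$ for $z>\bar z$.

\begin{Lemma}\label{least}
The class $\cS$ has a smallest element $v$. For $y\ge0$, let $v^y$ equal $v$ on $(-\infty,y]$ and have slope $1$ above $y$. If $Hv^y\ge g$ on $(y,\infty)$, then $v=v^y$. This is the case for $y=\bar z$.
\end{Lemma}

The function $\varphi=Hv-g$ is continuous and nonnegative on $[0,\infty)$.

\begin{Definition}
Let $\cA=\{z\ge0:\varphi(z)=0\}$. Let $\cB$ be the set of $z>0$ such that $\varphi(z)>0$ and $v$ has slope $1$ near $z$. Let $\cC=(0,\infty)\setminus(\cA\cup\cB)$. A reserve level $z-K$ with $z\in\cA\setminus\{0\}$ is called a \emph{barrier}.

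The band strategy $L^*$ pays dividends at rate $g(Z_t)$ on $\cA\setminus\{0\}$ and pays nothing on $\cC$. On $\cB$ it pays the lump sum that takes $Z$ to the nearest point of $\cA$ below.
\end{Definition}

\begin{Lemma}\label{struct}
The set $\cA$ contains $0$ and is compact, with $\max\cA\le\bar z$ and $(\max\cA,\infty)\subset\cB$. If $(a,a')$ is a bounded component of $(0,\infty)\setminus\cA$, then $\cB\cap(a,a')=(a,s)$ for some $s\in[a,a']$. The right derivative of $v$ on $(0,\infty)$ is $1+u$, where $u=I_{\cC}\,\varphi/g$.
\end{Lemma}

\begin{Theorem}\label{verif}
We have $V(x)=V_{L^*}(x)=v(x+K)$. For $z=x+K>0$ and any admissible $L$ with continuous part $L^c$,
\begin{align}
V(x)-V_L(x)\ge\E_x\bigg[&\int_0^Te^{-\delta t}(\varphi I_{\cB})(Z_t)\,\dif t+\int_0^Te^{-\delta t}u(Z_t)\,\dif L^c_t\nonumber\\
&+\sum_{t\le T}e^{-\delta t}\int_{Z_{t+}}^{Z_t}u(y)\,\dif y\bigg].\label{loss}
\end{align}
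\end{Theorem}

We also need to know how $v$ depends on the parameters.

\begin{Lemma}\label{cont}
For fixed $z$, $v(z)$ is nondecreasing in $\alpha$. The function $v$ depends continuously on $(\lambda,p,\alpha)$, locally uniformly in $z$.
\end{Lemma}

\proof As $\alpha$ increases, $g$ increases and $\cS$ shrinks. This gives the first assertion.

Now take two sets of parameters, indexed by $1$ and $2$, with $g_2\le\theta g_1$ and $\lambda_2\ge\lambda_1/\theta$ for some $\theta>1$. Put
\[
q=\frac{\delta}{\theta\delta+(\theta-1/\theta)\lambda_1}<1.
\]
Fix $y\ge\max(\bar z_1,\bar z_2)$ and let $M=v_1(y)$. Let $f=(M/q)(v_1/M)^q$ up to $y$, continued with slope $1$. Then $f'\ge1$. For $z\in(0,y)$ write $\Theta=v_1(z-U)/v_1(z)\in[0,1]$. Almost everywhere on $(0,y)$,
\[
\frac{g_2f'}{f}\le q\theta\big(\delta+\lambda_1\E(1-\Theta)\big)\le\delta+\lambda_2q\,\E(1-\Theta)\le\delta+\lambda_2\E(1-\Theta^q)=\frac{H_2f}{f}.
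\]
Above $y$ we have $H_2f\ge\delta z\ge g_2$. Hence $f\in\cS_2$ and $v_2\le f$. When the two sets of parameters approach a common limit, we can let $\theta\to1$, so that $q\to1$, and we can exchange the indices. Since $v_1,v_2$ are bounded by $\bar v_1,\bar v_2$, it follows that $v_2-v_1\to0$ uniformly on $[0,y]$. \eop

\section{The optimal dividend strategy}

In this section we find the optimal strategy at negative reserves. Let
\[
\varphi_0(z)=\int_0^zk(y)\,\dif y-g(z)=\delta z+\lambda\E\min(U,z)-g(z).
\]
This is what $\varphi$ would be if $v(z)=z$. By \eqref{H} and Lemma \ref{struct},
\begin{equation}\label{phi}
\varphi(z)=\varphi_0(z)+\int_0^zk(z-y)u(y)\,\dif y\ \ge\ \varphi_0(z).
\end{equation}
The function $\varphi_0$ is concave on $[0,K]$ and increasing on $[K,\infty)$, with $\varphi_0(0)=0$ and $\varphi_0'(0+)=\lambda+\delta-\alpha$. Moreover,
\[
\varphi_0(K)/p=\delta/\alpha+\lambda\E\min(1/\alpha,U/p)-1
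\]
is continuous and strictly decreasing in $\alpha$. Hence $\varphi_0(K)\ge0$ if and only if $\alpha\le\alpha_*$, where $\alpha_*$ is the unique positive root of
\begin{equation}\label{astar}
\alpha_*=\delta+\lambda\E\min\{1,\alpha_*U/p\}.
\end{equation}
We have $\delta<\alpha_*\le\lambda+\delta$, with equality on the right only if $U\ge p/(\lambda+\delta)$ almost surely.

The next lemma is the key step. It compares the first-order condition at a barrier with the equation that defines the barrier.

\begin{Lemma}\label{key}
If $a\in\cA\cap(0,K)$, then $v(a)=a$ and $\alpha=\lambda+\delta$.
\end{Lemma}

\proof Since $k$ is nonincreasing and $u\ge0$, \eqref{phi} gives, for $t>0$,
\[
0\le\varphi(a+t)-\varphi(a)\le\varphi_0(a+t)-\varphi_0(a)+k(0)\int_a^{a+t}u(y)\,\dif y.
\]
The last term is $o(t)$, because $u\le\varphi/g$ and $\varphi(a)=0$. Therefore $0\le\varphi_0'(a+)=k(a)-\alpha$. Using $\varphi(a)=0$ again, we obtain
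\[
\alpha a=\int_0^ak(a-y)v'(y)\,\dif y\ge k(a)v(a)\ge\alpha a.
\]
Equality holds throughout. So $v(a)=a$ and $k=\alpha$ a.e. on $(0,a)$, which gives $\alpha=k(0)=\lambda+\delta$. \eop

\begin{Theorem}\label{main}
Let the claim distribution be arbitrary.

(i) If $\alpha\le\alpha_*$, then $V(x)=x+p/\alpha$ for all $x\ge-p/\alpha$, so immediate liquidation is optimal. If $\alpha>\alpha_*$, then $V(0)>p/\alpha$, there is at least one barrier, and every barrier is nonnegative.

(ii) If $\alpha_*<\alpha<\lambda+\delta$, there is a level $\ell\in(-p/\alpha,0)$ such that, with $z_*=\ell+K$,
\[
(0,z_*)\subset\cB,\qquad[z_*,K)\subset\cC.
\]
Thus $L^*$ liquidates when the reserve lies in $(-p/\alpha,\ell)$, and pays nothing from $\ell$ up to the lowest barrier.

(iii) If $\alpha\ge\lambda+\delta$ and $\alpha>\alpha_*$, then $(0,K)\subset\cC$. Thus $L^*$ pays nothing below the lowest barrier.
\end{Theorem}

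\proof If $\alpha\le\alpha_*$, the shape of $\varphi_0$ shows that $\varphi_0\ge0$ everywhere. Then $z\mapsto\max(z,0)$ belongs to $\cS$, and so it equals $v$.

Assume from now on that $\alpha>\alpha_*$. Since $\varphi(K)\ge0>\varphi_0(K)$, \eqref{phi} gives $v(K)>K$. The function $v(z)-z$ is continuous and nondecreasing on $[0,\infty)$, so
\[
z_*=\max\{z\ge0:v(z)=z\}<K.
\]
If $\alpha\ge\lambda+\delta$, then \eqref{H} gives $\alpha zv'\le Hv\le\alpha v$ a.e. on $(0,K)$. In that case $v(z)/z$ is nonincreasing on $(0,K]$, and
\begin{equation}\label{star}
v(z)/z\ge v(K)/K>1\qquad(0<z\le K,\ \alpha\ge\lambda+\delta),
\end{equation}
so that $z_*=0$. By Lemma \ref{key} and \eqref{star}, $\cA\cap(0,K)$ is empty for every $\alpha>\alpha_*$.

We have $\cA\ne\{0\}$, for otherwise $v(z)=z$ on $[0,\infty)$ by Lemma \ref{struct}. So $a=\min(\cA\cap[K,\infty))$ exists, and $(0,a)$ is a component of $(0,\infty)\setminus\cA$. Lemma \ref{struct} gives $\cB\cap(0,a)=(0,z_*)$, and the rest of $(0,a)$ lies in $\cC$. This proves (i) and (iii).

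For (ii) it remains to show that $z_*>0$ when $\alpha<\lambda+\delta$. Choose $q>1$ and $z_1\in(0,K)$ with $k(z_1)\ge q\alpha$. If $z_*=0$, then $\alpha zv'=Hv\ge q\alpha v$ on $(0,z_1)$. Hence $v(z)\le v(z_1)(z/z_1)^q$ there, which contradicts $v(z)\ge z$ for small $z$. \eop

Say that a strategy \emph{pays nothing in deficit} if it makes no payment while the reserve is negative and no payment that makes the reserve negative.

\begin{Corollary}\label{iff}
The following are equivalent: (a) for every initial reserve, some optimal strategy pays nothing in deficit; (b) $\alpha\ge\lambda+\delta$.

In case (ii) of Theorem \ref{main}, restricting to strategies that pay nothing in deficit lowers the value by at most $z_*$.
\end{Corollary}

\proof Let $\alpha<\lambda+\delta$. By Theorem \ref{main}, $v(z)=z$ for small $z>0$, and there $\varphi=\varphi_0>0$. So $(0,\varepsilon)\subset\cB$ for some $\varepsilon\in(0,K)$. A strategy that starts in $(0,\varepsilon)$ and pays nothing in deficit spends a positive time in $\cB$. By \eqref{loss} it is not optimal.

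If $\alpha\ge\lambda+\delta$ and $\alpha>\alpha_*$, then $L^*$ pays nothing in deficit. In the remaining case $\alpha=\alpha_*=\lambda+\delta$ we have $U\ge K$ almost surely. Consider the strategy that pays nothing below reserve $0$ and pays out any excess over $0$. From $z\le K$ the first claim causes ruin, so the return is $(z/K)^{(\lambda+\delta)/\alpha}p/(\lambda+\delta)=z$. From $z>K$ the return is again $z$. This strategy is therefore optimal.

For the last assertion, follow $L^*$ until it would liquidate, and pay nothing from then on. \eop

\begin{Remark}
By \eqref{loss}, the behaviour in cases (ii) and (iii) is not special to $L^*$. Every optimal strategy spends zero time in $(0,z_*)$, pays no continuous dividends in $(z_*,K)$, and pays no lump sum that crosses any part of $(z_*,K)$.
\end{Remark}

\begin{Remark}
Case (ii) covers a wide range. If $\lambda=100$, $U\equiv1$, $p=125$ and $\delta=0.05$, then \eqref{astar} gives $\alpha_*=0.25$, while $\lambda+\delta=100.05$. Corollary \ref{iff} also shows that the conclusion stated without a condition in the abstract of \cite{Zhu2013} fails whenever $\alpha<\lambda+\delta$.
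\end{Remark}

We now locate the liquidation level. For $s\in(0,K)$, let $w_s=1$ on $(0,s)$ and let $w_s$ solve the linear Volterra equation
\begin{equation}\label{volt}
g(z)w_s(z)=\int_0^zk(z-y)w_s(y)\,\dif y,\qquad z\ge s.
\end{equation}
The locally bounded solution is unique and is continuous on $[s,\infty)$. Write $v_c$ for the function $v$ at the critical rate $\alpha=\lambda+\delta$.

\begin{Theorem}\label{level}
Assume $\alpha_*<\lambda+\delta$, and let $\alpha\in(\alpha_*,\lambda+\delta)$.

(i) $z_*=\max\{s\in(0,K):w_s\ge1\text{ on }[s,\infty)\}$.

(ii) $z_*$ is continuous in $(\lambda,p,\alpha)$. As a function of $\alpha$, it is a strictly decreasing bijection from $(\alpha_*,\lambda+\delta)$ onto $(0,p/\alpha_*)$.

(iii) The limit $D=\lim_{z\downarrow0}v_c(z)/z$ exists in $(1,\infty]$. It is finite if and only if $\E\log^+(1/U)<\infty$. Moreover,
\[
\lim_{\alpha\uparrow\lambda+\delta}(\lambda+\delta-\alpha)\log(1/z_*)=(\lambda+\delta)\log D.
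\]
\end{Theorem}

\proof (i) Suppose $w_s\ge1$. Equation \eqref{volt} at $z=s$ gives $\varphi_0(s)\ge0$, so $\varphi_0\ge0$ on $[0,s]$ by concavity. Hence $\int_0^zw_s$ defines an element of $\cS$, and therefore $z_*\ge s$. Conversely, $gv'\le Hv$ and \eqref{volt} give
\[
(v'-w_{z_*})^+(z)\le\frac{k(0)}{g(z_*)}\int_{z_*}^z(v'-w_{z_*})^+(y)\,\dif y\qquad\text{for a.e. }z>z_*.
\]
By Gronwall's inequality, $w_{z_*}\ge v'\ge1$.

(ii) By Lemma \ref{cont}, $z_*$ is nonincreasing in $\alpha$. Suppose that two rates had the same $z_*$. Then $v'(z_*+)=(\alpha z_*)^{-1}\int_0^{z_*}k$ would be strictly smaller for the larger rate, contrary to Lemma \ref{cont}.

Take a convergent sequence of parameters in case (ii) of Theorem \ref{main}, and let $z'$ be a limit point of the corresponding thresholds. On $(z_*,K)$ we have $u\ge\varphi_0/g$. So by Lemma \ref{cont}, for the limiting parameters,
\[
v(z')=z',\qquad v(z)-z\ge\int_{z'}^z\frac{\varphi_0(y)}{g(y)}\,\dif y\quad(z'\le z\le K).
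\]
If $\alpha=\lambda+\delta$ in the limit, then $z'=0$ by \eqref{star}. If $\alpha<\lambda+\delta$ in the limit, put $z^\circ=z_*$ when $\alpha>\alpha_*$ and $z^\circ=K$ when $\alpha=\alpha_*$. Then $z'\le z^\circ$ and $v(z^\circ)=z^\circ$. Since $\varphi_0'(0+)>0$ and $\varphi_0(z^\circ)\ge0$, concavity gives $\varphi_0>0$ on $(0,z^\circ)$. Hence $z'=z^\circ$. This proves continuity and identifies the limits at both ends.

(iii) The limit $D$ exists and exceeds $1$ by \eqref{star} and the monotonicity of $v_c(z)/z$. Put $Q(z)=\E v(z-U)/v(z)$, so that $0\le Q\le F$. On $(z_*,K)$ the equation $gv'=Hv$ reads
\begin{equation}\label{logv}
\alpha z\,\frac{\dif}{\dif z}\log\frac{v(z)}z=\lambda+\delta-\alpha-\lambda Q(z).
\end{equation}
Fix $z\in(0,p/(\lambda+\delta))$. For $\alpha$ close to $\lambda+\delta$ we have $z_*<z$, and integration gives
\begin{equation}\label{two}
0\le(\lambda+\delta-\alpha)\log\frac z{z_*}-\alpha\log\frac{v(z)}z\le\lambda\int_0^z\frac{F(y)}y\,\dif y.
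\end{equation}
Note that $\int_0^1F(y)y^{-1}\dif y=\E\log^+(1/U)$.

If this integral is finite, then \eqref{logv} applied to $v_c$ shows that $D<\infty$. The limit formula follows from \eqref{two} by letting $\alpha\uparrow\lambda+\delta$ and then $z\downarrow0$. Suppose instead that the integral is infinite. Since $v_c(y/2)\ge v_c(y)/2$, we have $Q(y)\ge F(y/2)/2$ for $v_c$. Then \eqref{logv} gives $D=\infty$, and the left inequality in \eqref{two} shows that the limit is $\infty$. \eop

\section{The optimal dividend strategy for a large portfolio}

In this section $F$ has a finite mean $\mu$ and $p=c\lambda$. We let $\lambda\to\infty$ with $c,F,r,\alpha,\delta$ fixed. Then $\varphi_0(K)/\lambda\to\delta c/\alpha+\mu-c$. If $\alpha(c-\mu)<\delta c$, Theorem \ref{main} shows that immediate liquidation is optimal for large $\lambda$. We therefore assume
\begin{equation}\label{prof}
\alpha(c-\mu)>\delta c.
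\end{equation}
This implies $c>\mu$ and $\alpha>\delta$, and it puts us in case (ii) of Theorem \ref{main} for all large $\lambda$.

Let $\psi(x)$ be the ruin probability in the classical model with premium rate $c$, claim rate $1$, claim distribution $F$ and no interest. It is unchanged when both rates are multiplied by $\lambda$. Set $\psi(x)=1$ for $x<0$. We use the following standard consequences of the Pollaczek--Khinchine formula \citep[Chapter IV]{AA2010}. On $[0,\infty)$ the function $\psi$ is continuous and decreases strictly from $\mu/c$ to $0$, and
\begin{equation}\label{PK}
c\psi(x)=\int_0^\infty\bF(y)\psi(x-y)\,\dif y,\qquad x\ge0.
\end{equation}
Define
\[
b_*=\min\Big\{x\ge0:\psi(x)\le\frac{\delta-r}{\alpha-r}\Big\}.
\]
Let $\xi$ be the root in $(-(c-\mu)/\alpha,0)$ of
\begin{equation}\label{xi}
\xi+\frac c\alpha=\frac{c-\mu}\delta\Big(1+\frac{\alpha\xi}{c-\mu}\Big)^{\delta/\alpha}.
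\end{equation}
The root exists and is unique. Indeed, the right side minus the left side is concave, negative at the left endpoint, and positive at $0$ by \eqref{prof}.

\begin{Theorem}\label{large}
Assume \eqref{prof}, and let $\lambda\to\infty$.

(i) $\ell/\lambda\to\xi$ and $V(0)/\lambda\to(c-\mu)/\delta$.

(ii) The lowest and the highest barrier both converge to $b_*$.

(iii) Suppose that either

\quad(a) $\mu/c<(\delta-r)/(\alpha-r)$, or

\quad(b) on some half-line $F$ has a density $F'$ with $yF'(y)\to0$ as $y\to\infty$.

\noindent Then for all sufficiently large $\lambda$ there is exactly one barrier $b$, and $b=0$ in case (a). It is optimal to liquidate below $\ell$, to pay nothing on $[\ell,b)$, and to pay out any excess over $b$.

(iv) If $\mu/c>(\delta-r)/(\alpha-r)$ and $F$ has arbitrarily large atoms, then there are arbitrarily large $\lambda$ with at least two barriers.
\end{Theorem}

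The proof is in the Appendix. The spread $\alpha-r$ makes $V$ strictly concave just below the lowest barrier. We show that this outweighs the convexity near $\ell$, which lies at a distance of order $\lambda$.

\begin{Remark}
Condition (b) holds for all bounded claims, atoms included. It also holds whenever the density is eventually nonincreasing, as for the gamma, Weibull, lognormal and Pareto distributions. Part (iv) applies, for example, to geometric claims.
\end{Remark}

\section{Conclusion}

For every claim distribution and all parameter values, we have determined the optimal dividend strategy at negative reserves in the absolute ruin model. In deficit the company need only choose between liquidating and paying nothing, and one threshold separates the two actions. A ban on dividends in deficit is harmless at every reserve level exactly when $\alpha\ge\lambda+\delta$. For large portfolios satisfying \eqref{prof} and a mild tail condition, the optimal strategy has just two levels, and their limits are explicit. Theorem \ref{large} does not say how large $\lambda$ must be, and it does not cover the borderline case $\alpha(c-\mu)=\delta c$.

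\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}

We prove Lemma \ref{least}, Lemma \ref{struct}, Theorem \ref{verif} and Theorem \ref{large}.

\bigskip
\noindent{\bf Proof of Lemma \ref{least}}
Let $v$ be the pointwise infimum of $\cS$. Then $v(z)-z$ is nonnegative and nondecreasing on $[0,\infty)$. Also $v\le\bar v$, so $v$ is continuous at $0$. Put
\[
\Phi(z)=\lambda\E v(z-U),\qquad\Lambda(z)=\exp\Big(-\int_K^z\frac{\lambda+\delta}{g(y)}\,\dif y\Big).
\]
Every $f\in\cS$ satisfies $gf'\le(\lambda+\delta)f-\Phi$ a.e. Hence
\begin{equation}\label{mono}
\Lambda(z)f(z)+\int_K^z\frac{\Lambda(y)\Phi(y)}{g(y)}\,\dif y\quad\text{is nonincreasing on }(0,\infty).
\end{equation}
This property passes to the infimum $v$. Thus $v$ is nondecreasing while $\Lambda v$ is nonincreasing, so $v$ is locally Lipschitz on $(0,\infty)$. Differentiating \eqref{mono} for $v$ gives $gv'\le Hv$ a.e. Therefore $v\in\cS$.

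If $Hv^y\ge g$ on $(y,\infty)$, then $v^y\in\cS$. Since $v^y\le v$, the two functions are equal. For $y=\bar z$ and $z>y$, \eqref{H} gives $Hv^y(z)\ge\delta z>g(z)$. \eop

\bigskip
\noindent{\bf Proof of Lemma \ref{struct}}
The set $\cA$ is closed and contains $0$. By Lemma \ref{least} and its proof, $(\bar z,\infty)\subset\cB$.

Let $\varphi(z_0)>0$, and let $[s_1,s_2]\subset(0,\infty)$ contain $z_0$ in its interior. On this interval put $f_1(z)=v(s_1)+z-s_1$, and let $f_2$ solve
\[
gf_2'=(\lambda+\delta)f_2-\Phi,\qquad f_2(s_2)=v(s_2).
\]
Then $f_1\le v$ because $v'\ge1$, and $f_2\le v$ by \eqref{mono}. As the interval shrinks to $z_0$, both functions tend uniformly to $v(z_0)$. So for a short enough interval,
\[
(\lambda+\delta)f_i-\Phi>g\quad\text{on }[s_1,s_2],\qquad i=1,2.
\]
In particular $f_2'>1$.

Let $f=\max(f_1,f_2)$ on $[s_1,s_2]$ and $f=v$ elsewhere. Then $f$ is continuous and $f\le v$. Almost everywhere we have $f'\ge1$ and $gf'\le(\lambda+\delta)f-\Phi\le Hf$. Hence $f\in\cS$, and so $f=v$. Since $f_2-f_1$ is strictly increasing, there is $\sigma\in[s_1,s_2]$ such that $v'=1$ on $(s_1,\sigma)$ and $v'=1+\varphi/g>1$ on $(\sigma,s_2)$.

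It follows that, inside a component of $(0,\infty)\setminus\cA$, the points at which $v'$ changes form are isolated. Each change goes from $1$ to $1+\varphi/g$, so a component contains at most one. The unbounded component contains $(\bar z,\infty)$ and therefore lies in $\cB$. Finally, $v'(a)=1$ for $a\in\cA\setminus\{0\}$, because $0\le v'-1\le\varphi/g$ a.e. and $\varphi$ is continuous. \eop

\bigskip
\noindent{\bf Proof of Theorem \ref{verif}}
For $\varepsilon>0$ let $f(z)=\varepsilon^{-1}\int_z^{z+\varepsilon}v(y)\,\dif y$, $z\in\mathbb R$. This function is nonnegative, nondecreasing and continuously differentiable. For $z\ge0$ we have $f'(z)\ge1$ and, since $g$ is increasing,
\[
g(z)f'(z)\le\frac1\varepsilon\int_z^{z+\varepsilon}gv'\,\dif y\le\frac1\varepsilon\int_z^{z+\varepsilon}Hv\,\dif y=Hf(z).
\]
Let $L$ be admissible. Apply the change of variables formula to $e^{-\delta t}f(Z_t)$ up to time $n\wedge T$, including any payment made at that time. Since $Z_t\le ze^{\alpha t}$, the compensated sum of the jumps due to claims is a martingale. We take expectations, drop the nonnegative terminal term and let $n\to\infty$. This gives
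\begin{align*}
f(z)\ge V_L(x)+\E_x\bigg[&\int_0^Te^{-\delta t}(Hf-gf')(Z_t)\,\dif t+\int_0^Te^{-\delta t}(f'(Z_t)-1)\,\dif L^c_t\\
&+\sum_{t\le T}e^{-\delta t}\int_{Z_{t+}}^{Z_t}(f'(y)-1)\,\dif y\bigg].
\end{align*}
All the integrands are nonnegative. By Lemma \ref{struct}, as $\varepsilon\downarrow0$ we have $f'-1\to u$ and $Hf-gf'\to\varphi I_{\cB}$ pointwise on $(0,\infty)$. Fatou's lemma gives \eqref{loss} with $v(z)$ in place of $V(x)$. In particular $V_L(x)\le v(z)$.

By Lemma \ref{struct}, $L^*$ is well defined and admissible. Between claims, $Z$ drops from $\cB$ to a point of $\cA$, or rises through $\cC$ to a point of $\cA$, and then stays there. Setting $Z=0$ after ruin, we claim that
\begin{equation}\label{one}
v(z)=\E_x\Big[\int_{[0,S_1)}e^{-\delta t}\,\dif L^*_t+e^{-\delta S_1}v(Z_{S_1})\Big].
\end{equation}
On $\cA$ this is the identity $(\lambda+\delta)v=g+\Phi$. On $\cB$ it follows because $v$ has slope $1$ down to the nearest point of $\cA$. On $\cC$ it follows by integrating
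\[
\frac{\dif}{\dif t}\big(e^{-(\lambda+\delta)t}v(z_t)\big)=-e^{-(\lambda+\delta)t}\Phi(z_t)
\]
along the flow $\dot z_t=g(z_t)$, until the flow reaches $\cA$. Now iterate \eqref{one}. The remainder after $n$ steps is at most $(\lambda/(\lambda+\delta))^nv(\max(z,\bar z))$, so $v(z)=V_{L^*}(x)$. \eop

\bigskip
\noindent{\bf Proof of Theorem \ref{large}}
Let $a=\min(\cA\cap[K,\infty))$, so that $b=a-K$ is the lowest barrier. On $[z_*,a]$ put $w=Hv/g$. By Theorem \ref{main}, $w=v'$ on $(z_*,a)$, $w\ge1$ and $w(a)=1$. Also $J=w(z_*)-1>0$. Throughout, $C$ denotes constants that do not depend on $\lambda$.

Put $\kappa=c/\alpha=K/\lambda$ and
\[
v_\lambda(s)=v(\lambda s)/\lambda,\qquad\gamma(s)=g(\lambda s)/\lambda.
\]
The functions $\gamma$ and $\bar v(\lambda s)/\lambda$ do not depend on $\lambda$. We have $a\le\bar z\le C\lambda$. Since $\varphi_0(z_*)\ge0$, we also have $z_*/\lambda\le\mu/(\alpha-\delta)$, and this is less than $\kappa$ by \eqref{prof}.

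\medskip
\noindent\emph{Step 1: the equation on the scale $\lambda$.}
Take any sequence $\lambda\to\infty$. By Helly's theorem we may pass to a subsequence along which
\[
z_*/\lambda\to s_*<\kappa,\qquad a/\lambda\to\beta\ge\kappa,
\]
and $v_\lambda$ converges to a nondecreasing function $v_\infty$ at its continuity points. Then $v_\infty(s)\ge s$, and $\dif v_\lambda\to\dif v_\infty$ vaguely. On $(z_*/\lambda,a/\lambda)$, \eqref{H} gives
\[
\gamma(s)v_\lambda'(s)=\delta v_\lambda(s)+\int_0^\infty\bF(y)v_\lambda'(s-y/\lambda)\,\dif y.
\]
Integrate this against a continuous function $\chi$ with compact support in $(s_*,\beta)$. The last term becomes
\[
\int_0^\beta\Big(\int_0^\infty\bF(y)\chi(s+y/\lambda)\,\dif y\Big)\dif v_\lambda(s),
\]
and the inner integral tends to $\mu\chi(s)$ uniformly. Hence
\begin{equation}\label{fluid}
(\gamma(s)-\mu)\,\dif v_\infty(s)=\delta v_\infty(s)\,\dif s\qquad\text{on }(s_*,\beta).
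\end{equation}
The right side is positive, so $\alpha s_*\ge\mu$. Then $v_\infty$ is continuously differentiable on $(s_*,\beta)$, and on $(s_*,\kappa)$ it is a constant multiple of $(\alpha s-\mu)^{\delta/\alpha}$. Since $v_\infty(s)\ge s$, we must have $\alpha s_*>\mu$.

\medskip
\noindent\emph{Step 2: derivative bounds.}
By Step 1 there is $\rho<1$ such that $\lambda\mu\le\rho g(z_*)$ for large $\lambda$ in the subsequence. From \eqref{H},
\[
\max w\le\delta v(a)/g(z_*)+\rho\max w,
\]
so $w\le C$. Thus $v$ is Lipschitz on $(-\infty,a]$, and so $w=Hv/g$ is Lipschitz on $[z_*,a]$.

Put $\zeta=\lambda w'$. On $[0,a]$ the function $v'$ starts at $1$, jumps by $J$ at $z_*$, and then has derivative $w'$. Differentiating $gw=\delta v+\lambda\int_0^z\bF(z-y)v'(y)\,\dif y$ therefore gives
\begin{equation}\label{zeta}
\frac{g(z)}\lambda\zeta(z)=(\delta-g'(z))w(z)+\lambda\bF(z)+\lambda J\bF(z-z_*)+\int_{z_*}^z\bF(z-y)\zeta(y)\,\dif y
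\end{equation}
almost everywhere. We take $g'$ to be the right derivative, and choose the version of $\zeta$ for which \eqref{zeta} holds at every point of $[z_*,a]$.

Let $f_e=\bF/\mu$, a nonincreasing probability density. By \eqref{zeta},
\[
|\zeta(z)|\le C+C\lambda f_e(z-z_*)+\rho\int_{z_*}^zf_e(z-y)|\zeta(y)|\,\dif y.
\]
Since $\zeta$ is bounded for each $\lambda$, iteration gives
\[
|\zeta(z)|\le C+C\lambda h(z-z_*),\qquad h=\sum_{n\ge1}\rho^{n-1}f_e^{*n}.
\]
The function $h$ is integrable. If $n$ nonnegative numbers add up to $t$, one of them is at least $t/n$. Hence $f_e^{*n}(t)\le nf_e(t/n)\le n^2/t$, and $h(t)\le C/t$. With $m=(z_*+K)/2$ we conclude that
\begin{equation}\label{bounds}
|\zeta|\le C\ \text{ on }[m,a],\qquad\int_{z_*}^a|\zeta(y)|\,\dif y\le C\lambda.
\end{equation}

\medskip
\noindent\emph{Step 3: proof of (i).}
By \eqref{bounds} and $w(a)=1$, we have $1\le v_\lambda'(s)\le1+C(a/\lambda-s)$ on $(m/\lambda,a/\lambda)$. Hence $v_\infty'\ge1$ and $v_\infty'(\beta-)=1$.

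Suppose that $\beta>\kappa$. On $(\kappa,\beta)$, \eqref{fluid} gives $(\gamma-\mu)v_\infty''=(\delta-r)v_\infty'>0$. So $v_\infty'$ is strictly increasing there, which is a contradiction. Therefore $\beta=\kappa$, and \eqref{fluid} gives
\[
v_\infty(s)=\frac{c-\mu}\delta\Big(\frac{\alpha s-\mu}{c-\mu}\Big)^{\delta/\alpha},\qquad s_*<s<\kappa.
\]
The functions $v_\lambda$ are uniformly Lipschitz on $[0,\kappa]$, and $v_\lambda(z_*/\lambda)=z_*/\lambda$. So $v_\infty(s_*)=s_*$, which says that $s_*-\kappa$ solves \eqref{xi}. Also $v_\lambda(\kappa)\to(c-\mu)/\delta$.

These limits do not depend on the subsequence. This proves (i) and shows that $b=o(\lambda)$. It also shows that the bounds of Step 2 hold for all large $\lambda$.

\medskip
\noindent\emph{Step 4: the equation on the scale $1$.}
Define
\[
\zeta_\infty(x)=\frac{\delta-r-(\alpha-r)\psi(x)}{c-\mu},\qquad x\in\mathbb R.
\]
This function is bounded and nondecreasing. It is continuous and strictly increasing on $[0,\infty)$, negative on $(-\infty,b_*)$, and positive on $(b_*,\infty)$. By \eqref{PK}, and by direct substitution when $x<0$,
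\begin{equation}\label{zinf}
c\zeta_\infty(x)=\delta-g'(x+K)+\int_0^\infty\bF(y)\zeta_\infty(x-y)\,\dif y.
\end{equation}
We claim that, for every $N>0$,
\begin{equation}\label{conv}
e(N):=\limsup_{\lambda\to\infty}\ \sup_{K-N\le z\le a}|\zeta(z)-\zeta_\infty(z-K)|=0.
\end{equation}

On $[K-N,a]$ we have $g/\lambda\to c$ and $w\to1$ uniformly, by \eqref{bounds} and $b=o(\lambda)$. There is $\varepsilon_0>0$ such that $z-m\ge\varepsilon_0\lambda$ on this interval for large $\lambda$. Since $\mu<\infty$, we have $\lambda\bF(\varepsilon_0\lambda)\to0$. So \eqref{zeta} and \eqref{bounds} give, uniformly on $[K-N,a]$,
\[
c\zeta(z)=\delta-g'(z)+\int_0^{z-m}\bF(y)\zeta(z-y)\,\dif y+o(1).
\]
Subtract \eqref{zinf} and split the integral at $N'>0$. This yields
\[
c\,e(N)\le\mu\,e(N+N')+C\int_{N'}^\infty\bF(y)\,\dif y.
\]
The function $e$ is nondecreasing, and it is bounded by \eqref{bounds}. Letting $N'\to\infty$ and then $N\to\infty$ gives $c\,e(\infty)\le\mu\,e(\infty)$. As $c>\mu$, \eqref{conv} follows.

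\medskip
\noindent\emph{Step 5: proof of (ii).}
Let $\tilde\varphi=Hv^a-g$, with $v^a$ as in Lemma \ref{least}. Differentiating as in \eqref{zeta}, we find $\tilde\varphi(a+t)=\int_0^t\eta(s)\,\dif s$, where $\eta$ is the right-continuous function
\begin{equation}\label{eta}
\eta(t)=\delta-r+\lambda\bF(a+t)+\lambda J\bF(a-z_*+t)+\int_0^{a-z_*}\bF(y+t)\zeta(a-y)\,\dif y.
\end{equation}
For $t\ge0$ the difference
\[
\varphi(a+t)-\tilde\varphi(a+t)=\int_a^{a+t}k(a+t-y)u(y)\,\dif y
\]
is nonnegative, and it is $o(t)$ as $t\downarrow0$. Since $\varphi\ge0$, it follows that
\begin{equation}\label{eta0}
\eta(0)\ge0.
\end{equation}

By \eqref{zeta}, $\eta(0)=g(a)\zeta(a)/\lambda$. So \eqref{conv} and \eqref{eta0} give $\zeta_\infty(b)\ge-o(1)$, and hence $\liminf b\ge b_*$. Suppose that $b>b_*+\varepsilon$ along a sequence, for some $\varepsilon>0$. Then \eqref{conv} gives $\zeta>0$ on $[K+b_*+\varepsilon,a]$ for large $\lambda$, which contradicts $w\ge1=w(a)$. Therefore $b\to b_*$. In case (a) we have $b_*=0$ and $\zeta_\infty(0)>0$, and the same argument with $\varepsilon=0$ shows that $b=0$ for large $\lambda$.

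Next let
\[
\eta_\infty(t)=\delta-r+\int_0^\infty\bF(y+t)\zeta_\infty(b_*-y)\,\dif y.
\]
Using $\bF(y+t)\le\bF(y)$ and \eqref{bounds}, we have for all $t\ge0$
\begin{align*}
|\eta(t)-\eta_\infty(t)|\le{}&C\lambda\bF(\varepsilon_0\lambda)+C\int_{a-m}^\infty\bF(y)\,\dif y\\
&+\int_0^{a-m}\bF(y)|\zeta(a-y)-\zeta_\infty(b_*-y)|\,\dif y.
\end{align*}
By \eqref{conv}, the last integrand tends to $0$ for $y\ne b_*$, and it is dominated by $C\bF(y)$. So $\eta\to\eta_\infty$ uniformly on $[0,\infty)$.

By \eqref{zinf}, $\eta_\infty(0)=c\zeta_\infty(b_*)\ge0$. Put $\Delta_t(y)=\bF(y)-\bF(y+t)\ge0$, and note that
\begin{equation}\label{Delta}
\int_{y_1}^\infty\Delta_t(y)\,\dif y=\int_{y_1}^{y_1+t}\bF(y)\,\dif y,\qquad y_1\ge0.
\end{equation}
Since $\zeta_\infty(b_*-y)<0$ for $y>0$, the function $\eta_\infty$ is nondecreasing. By \eqref{Delta} with $y_1=0$, we have $\eta_\infty(t)>\eta_\infty(0)$ for $t>0$. Consequently, for each $\varepsilon>0$ and all large $\lambda$,
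\begin{equation}\label{far}
\eta>0\ \text{ on }[\varepsilon,\infty),\qquad\int_0^\varepsilon\eta(t)\,\dif t>0.
\end{equation}
Thus $\varphi\ge\tilde\varphi>0$ on $[a+\varepsilon,\infty)$, and all barriers lie in $[b,b+\varepsilon)$. This proves (ii).

\medskip
\noindent\emph{Step 6: proof of (iii).}
It suffices to show that $\eta>0$ on $(0,\infty)$ for large $\lambda$. Then $\varphi\ge\tilde\varphi>0$ on $(a,\infty)$, so $b$ is the only barrier and $(a,\infty)\subset\cB$.

In case (a) we have $\eta_\infty\ge\eta_\infty(0)>0$, and uniform convergence gives the claim. So assume that (b) holds and (a) does not. Then $\zeta_\infty(b_*)=0$. From \eqref{eta},
\[
\eta(t)-\eta(0)=-\lambda\Delta_t(a)-\lambda J\Delta_t(a-z_*)-\int_0^{a-z_*}\Delta_t(y)\zeta(a-y)\,\dif y.
\]
In what follows, each $o(1)$ is uniform in $t$. By (b), $\Delta_t(y)\le t\,o(1)/\lambda$ uniformly for $y\ge\varepsilon_0\lambda$. By \eqref{bounds}, the first two terms and the part of the integral over $y\ge a-m$ are therefore $t\,o(1)$.

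Choose $y_0>0$ with $\bF(2y_0)>0$, and put $d=-\zeta_\infty(b_*-y_0/2)/2>0$. Fix $N>y_0$. By \eqref{bounds}, \eqref{conv} and $b\to b_*$, for large $\lambda$ we have
\[
\zeta(a-y)\le
\begin{cases}
o(1),&0\le y\le y_0,\\
-d,&y_0\le y\le N,\\
C,&N\le y\le a-m,
\end{cases}
\]
where $C$ does not depend on $N$. Using \eqref{Delta}, we obtain for $0<t\le y_0$
\[
\eta(t)-\eta(0)\ge t\,\big[d\,\bF(2y_0)-(d+C)\bF(N)-o(1)\big].
\]
Take $N$ so large that $(d+C)\bF(N)<d\,\bF(2y_0)$. Then the bracket is positive for large $\lambda$. Together with \eqref{eta0}, this gives $\eta>0$ on $(0,y_0]$. On $[y_0,\infty)$ we use \eqref{far}.

\medskip
\noindent\emph{Step 7: proof of (iv).}
Here $b_*>0$. Suppose that for all $\lambda\ge\lambda_0$ there is exactly one barrier. By (ii) we may assume that $a>K$ for these $\lambda$.

By Lemma \ref{cont}, $\varphi$ is jointly continuous in $(\lambda,z)$. The point $a$ is its only zero in $[K,\infty)$ and is locally bounded in $\lambda$, so $a$ is continuous in $\lambda$. By Theorem \ref{level}(ii), $z_*$ is continuous too. Since $a-z_*\to\infty$, there is $\lambda\ge\lambda_0$ for which $a-z_*$ is an atom of $F$.

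For this $\lambda$ we have $v=v^a$. For almost every $z$ near $a$,
\[
\varphi'(z)=\delta v'(z)-r+\lambda\bF(z)+\lambda J\bF(z-z_*)+\int_{z_*}^{\min(z,a)}\bF(z-y)\zeta(y)\,\dif y.
\]
The function $v'$ and the last integral are continuous at $a$. So $\varphi$ has one-sided derivatives at $a$, and
\[
\varphi'(a+)-\varphi'(a-)\le-\lambda J\,\mathrm{P}(U=a-z_*)<0.
\]
This is impossible, because $\varphi$ has a minimum at $a$. \eop

\end{document}
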